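# HOW MANY OBJECTIVES DOES IT TAKE TO GUARANTEE NEGATIVE REGRET?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The signed regret of Online Multi-objective Convex Optimization (OMCO) is negative when the learner's cumulative loss lies beyond the Pareto front of the fixed decisions. We show that this outcome can be guaranteed against an adversary. In a planar problem with five linear objectives, a deterministic learner has strictly negative regret on every non-constant loss sequence. We then determine exactly how many objectives are needed for regret $-\Omega(\sqrt T)$, the best possible order. On fair coin flips the answer is two. Against all sequences that use each of two losses in at least a third of the rounds, it is three for a randomized learner, four for a deterministic learner that knows the horizon, and five for a deterministic learner that does not. The impossibility results cover arbitrary bounded convex losses in any dimension.

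## 1 INTRODUCTION

In Online Convex Optimization, a learner picks $x_t$ from a convex set $X$, suffers a convex loss, and is finally compared with the best fixed decision. When each loss is a vector $F_t=(F_t^1,\dots,F_t^p)$, the fixed decisions trace out a Pareto front. Anonymous (2026, Definition 4 and Theorem 2) measure the learner's position relative to this front by

$$R_T=\max_{x\in X}\min_{i\in[p]}\sum_{t=1}^T\big(F^i_t(x_t)-F^i_t(x)\big)=\min_{\lambda\in\Lambda}\max_{x\in X}\ \lambda\cdot\sum_{t=1}^T\big(F_t(x_t)-F_t(x)\big),\tag{1}$$

where $\Lambda$ is the probability simplex. The distinctive feature of (1) is its sign: $R_T<0$ means that every fixed decision is strictly worse than the learner in some objective. That paper illustrates this with one sequence on which the learner happens to anticipate the losses.

Two facts suggest that such luck is indispensable. With one objective, losses chosen by a fair coin make the expected regret of every learner non-negative. With any number of objectives, a constant sequence forces $R_T\ge0$ by Jensen's inequality. Neither fact settles the following question. *Can a learner guarantee negative regret against an adversary whose only obligation is to vary the losses, and how many objectives does this take?*

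We answer both parts. The adversary chooses between two vector losses, and a sequence is *balanced* if each is used in at least a third of the rounds. Table 1 summarizes the answer.

**Table 1:** The least number of objectives for which some problem admits regret $-\Omega(\sqrt T)$.

| Learner | Guarantee | Objectives |
|---|---|---|
| arbitrary | in expectation, on fair coin flips | **2** |
| randomized | in expectation, on every balanced sequence | **3** |
| deterministic, known horizon | on every balanced sequence | **4** |
| deterministic, unknown horizon | on every balanced sequence | **5** |

The table rests on three contributions.

- **Guaranteed negative regret.** We give explicit learners for all four rows. One example has two forecasters of a binary sequence, each scored by misses and false alarms. They can ensure that, on every non-constant sequence, at least one of them finishes above the chance diagonal of the ROC plane.
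- **Matching impossibility results.** No entry of the table can be lowered, whatever the convex losses. In the second and third rows, one objective fewer reduces the possible gain to $O(T^{0.49})$, even for problems that depend on $T$.
- **An intermediate rate.** A deterministic learner with three objectives can still guarantee regret $-\Omega(T^{1/3})$.

## 2 RELATED WORKS

**Multi-objective regret.** Jiang et al. (2023) study the non-negative version of (1), and Anonymous (2026) introduce the signed version. Both prove sublinear upper bounds. In adversarial bandits, Guan & Xu (2026) obtain minimax rates for Pareto regret that do not depend on the number of objectives. To our knowledge, guarantees below zero for (1) have not been studied. Such a guarantee is an approachability problem with a non-convex target, for which knowing the horizon can matter (Blackwell, 1956; Vieille, 1992).

**Negative regret.** For a single objective, the fair-coin obstruction goes back to Cover (1965). Gofer & Mansour (2016) and Guzmán et al. (2021) bound the regret of particular algorithms from below, and the latter ask under which conditions negative regret occurs. Van der Hoeven et al. (2022) obtain negative terms by mixing finitely many experts under a curved loss. Our learners have the same decision set as the comparator, and linear losses suffice for Table 1.

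**Techniques.** Our five-objective learner uses the orthogonal move from vector balancing games (Spencer, 1977). The four-objective learner moves tangentially to a convex curve, as in Kohn & Serfaty (2006). The two-objective example exploits a finite-sample bias like that of Miller & Sanjurjo (2018).

Our adversaries combine Pólya's urn, the biased coin of Efron (1971), and barycentric spanners (Awerbuch & Kleinberg, 2008). Lemma 4 uses the parametrization of Minty (1962). It is in the spirit of the theorem of Ewald et al. (1970) on segments in convex surfaces.

## 3 BINARY GAMES

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. A bar denotes a running average, so $\bar b_t=\frac1t\sum_{r\le t}b_r$. We write $C$ for absolute constants that may change from line to line.

**Definition 1.** *A binary game consists of a compact convex set $X\subset\mathbb R^n$ and two maps $F_{+1},F_{-1}:X\to[-1,1]^p$ with continuous convex components. The learner knows the game. In round $t$ it chooses $x_t$, observes $\xi_t\in\{\pm1\}$, and suffers $F_{\xi_t}(x_t)$. A sequence of length $T$ is balanced if $|\bar\xi_T|\le1/3$.*

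**Definition 2.** *A game has one of the following properties if the stated guarantee holds for some $c>0$ and all large $T$.*

- *(Coin) Some learner has $\mathbb E R_T\le-c\sqrt T$ on independent fair signs.*
- *(Randomized) Some randomized learner has $\mathbb E R_T\le-c\sqrt T$ on every balanced sequence.*
- *(Deterministic) Some deterministic learner has $R_T\le-c\sqrt T$ on every balanced sequence.*
- *(Anytime) The deterministic guarantee is met by one learner that does not depend on $T$.*

**Theorem 1.** *Games with these four properties exist if and only if $p\ge2$, $p\ge3$, $p\ge4$ and $p\ge5$, respectively.*

Duplicating an objective leaves $R_T$ unchanged. Hence Theorem 1 follows from Proposition 1 and Theorems 2–5 below. The adversaries of those results need only two losses, so they are also available in every richer loss class.

## 4 AN EQUIVALENT FORM OF THE REGRET

We first express the regret through an empirical covariance. Put $g_1=0$, and for $t\ge2$ define

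$$g_t=\tfrac{t-1}{t}(\xi_t-\bar\xi_{t-1}),\qquad V_T=\sum_{t\le T}(\xi_t-\bar\xi_T)^2 .$$

Then $|g_t|\le2$ and $\bar\xi_t-\bar\xi_{t-1}=g_t/(t-1)$. Balanced sequences have $V_T\ge8T/9$.

**Lemma 1** (cf. Welford, 1962). *For any vectors $b_t$,*
$$\sum_{t\le T}(\xi_t-\bar\xi_T)b_t=\sum_{t=2}^Tg_t(b_t-\bar b_{t-1}).$$
*Moreover, $\sum_{t\le T}g_t^2\ge V_T/2$.*

*Proof.* The left side equals $\sum_{t\le T}\xi_tb_t-T\bar\xi_T\bar b_T$. Its increment from $T-1$ to $T$ is $g_T(b_T-\bar b_{T-1})$. Taking $b_t=\xi_t$ gives $V_T=\sum_{t\ge2}\frac t{t-1}g_t^2$. $\square$

Write $F_\xi=A+\xi B$, and let $\mathcal Y\subset\mathbb R^{2p}$ be the convex hull of the pairs $(A(x),B(x))$. For $y=(A_y,B_y)\in\mathcal Y$ and $\theta\in[-1,1]$, put $F_\theta(y)=A_y+\theta B_y$. Define the *gap*

$$\gamma(y;\lambda,\theta)=\lambda\cdot F_\theta(y)-\min_{z\in\mathcal Y}\lambda\cdot F_\theta(z).$$

The gap lies in $[0,2]$. It is affine in $y$, convex in $\lambda$ and $2$-Lipschitz in $\theta$. Along a play, set $u_1=0$ and

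$$y_t=(A(x_t),B(x_t)),\qquad u_t=B(x_t)-\tfrac1{t-1}\sum_{r<t}B(x_r),\qquad Z_t=\sum_{r\le t}g_ru_r .$$

The vector $u_t$ is determined before $\xi_t$ is chosen, and $\|u_t\|_\infty\le2$.

**Lemma 2.** *We have $R_t=\min_{\lambda\in\Lambda}\{\lambda\cdot Z_t+\sum_{r\le t}\gamma(y_r;\lambda,\bar\xi_t)\}$. If $\lambda_t^*$ is a minimizer, then for all $s\le t$ and all $\theta$,*

$$R_t\ \ge\ \lambda_t^*\cdot Z_t+\Big(\sum_{r\le s}\gamma(y_r;\lambda_t^*,\theta)-2s|\bar\xi_t-\theta|\Big)_+ .\tag{2}$$

*Proof.* By Lemma 1, the learner's cumulative loss is $Z_t+\sum_{r\le t}F_{\bar\xi_t}(y_r)$. A fixed decision $x$ has cumulative loss $t(A(x)+\bar\xi_tB(x))$. Substituting both into (1) gives the identity. Inequality (2) follows because gaps are non-negative and $2$-Lipschitz in $\theta$. $\square$

**Proposition 1.** *On independent fair signs, every learner has $\mathbb E R_T\ge-C\sqrt{T\log 2p}$. If $p=1$, then $\mathbb E R_T\ge0$.*

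*Proof.* We have $R_T\ge-\|Z_T\|_\infty$ and $Z_T=\sum_t\xi_tB(x_t)-\bar\xi_T\sum_tB(x_t)$. Azuma's inequality gives the first claim. For $p=1$, compare the learner with a fixed minimizer of $A$. $\square$

Fair signs are balanced except with exponentially small probability. So for fixed $p$, the order $\sqrt T$ in Definition 2 cannot be exceeded.

## 5 COVARIANCE STEERING ALGORITHM

### 5.1 ALGORITHM DEVELOPMENT

We use two families of linear games on $X=[-2,2]^n$ with $n\le2$. Dividing their losses by an absolute constant gives the normalization of Definition 1.

The **prediction game** $\mathcal P_n$ has the $2n$ objectives $(\xi+1)x^j$ and $(\xi-1)x^j$ for $j\in[n]$. Read $(2-x^j)/4$ as the probability that forecaster $j$ predicts $+1$. Up to scaling and terms independent of $x$, the objectives are then that forecaster's misses and false alarms.

The **simplex game** $\mathcal S_n$ has the $2n+1$ objectives $q_i\cdot(x,\xi x)$. Here the $q_i$ are the unit vertices of a regular simplex centered at the origin of $\mathbb R^{2n}$.

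In both games the regret is governed by $U_T=\sum_{t\le T}(\xi_t-\bar\xi_T)x_t$.

**Lemma 3.** *In $\mathcal P_n$, $R_T=\min_jU_T^j$. In $\mathcal S_n$, $R_T\le-\|U_T\|/(2\sqrt2\,n)$.*

*Proof.* For a comparator $x$, put $\delta=T(\bar x_T-x)$. In $\mathcal P_n$, the learner's excess losses are $U_T^j+(\bar\xi_T\pm1)\delta^j$. The two slopes have opposite signs or vanish, so $\delta=0$ is optimal.

In $\mathcal S_n$, the excess losses are $q_i\cdot z$ with $z=(\delta,U_T+\bar\xi_T\delta)$. The simplex has inradius $1/(2n)$, so $\min_iq_i\cdot z\le-\|z\|/(2n)$. Finally, $\|U_T\|\le\sqrt2\|z\|$. $\square$

By Lemma 1, the learner chooses the line along which $U_t$ moves, and the adversary chooses the step along that line.

---
**Algorithm 1** Covariance Steering

**Require:** a rule giving $w_t$, with $\|w_t\|\le1$, from $\xi_1,\dots,\xi_{t-1}$.

1. Play $x_1=0$ and observe $\xi_1$.
2. **for** $t=2,3,\dots$ **do**
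3. &emsp;Choose $s_t\in\{\pm1\}$ with $s_tw_t\cdot\bar x_{t-1}\le0$.
4. &emsp;Play $x_t=\bar x_{t-1}+s_tw_t$ and observe $\xi_t$.
5. **end for**
---

Since $\bar x_t=\bar x_{t-1}+s_tw_t/t$, we have $\|\bar x_t\|^2\le\sum_{r\ge2}r^{-2}<1$. Hence $x_t\in X$, and Lemma 1 gives

$$U_t-U_{t-1}=s_tg_tw_t.\tag{3}$$

### 5.2 PERFORMANCE ANALYSIS

We use Khintchine's inequality $\mathbb E|\sum_t a_t\zeta_t|\ge\|a\|/\sqrt2$ for independent fair signs $\zeta_t$ (Szarek, 1976).

**Theorem 2.** *The following guarantees are attainable. Parts (b)–(d) hold for every sequence $\xi\in[-1,1]^T$.*

*(a) In $\mathcal P_1$ ($p=2$), $\mathbb E R_T\le-\sqrt T/C$ on fair signs, for $T\ge2$.*

*(b) In $\mathcal S_1$ ($p=3$), $\mathbb E R_T\le-\sqrt{V_T}/4$, by a randomized learner.*

*(c) In $\mathcal P_2$ ($p=4$), $R_T\le-V_T/(32\sqrt T)$, by a deterministic learner that knows $T$.*

*(d) In $\mathcal S_2$ ($p=5$), $R_T\le-\sqrt{V_T}/8$ for all $T$, by one deterministic learner.*

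*Proof.* (a) Play $x_t=\operatorname{sign}(\xi_1+\dots+\xi_{t-1})$. Then $\mathbb E[\xi_tx_t]=0$, so
$$\mathbb E U_T=-\frac1T\sum_{t\le T}\mathbb E|\xi_1+\dots+\xi_{t-1}|\le-\sqrt T/C.$$

(b) Play independent fair signs. Then $\mathbb E|U_T|\ge\sqrt{V_T/2}$, and Lemma 3 applies.

(c) Let $\rho=4\sqrt T$ and $a_1=0$. While $|a_{t-1}|<\rho/2$, run Algorithm 1 with

$$w_t=\tfrac12\big(a_{t-1}/\rho+1,\ a_{t-1}/\rho-1\big),\qquad a_t=a_{t-1}+s_tg_t .$$

Afterwards use $w_t=0$. Let $a$ be the last value of $a_t$, and let $Q$ be the sum of $g_t^2$ over the active rounds. By (3), $U_T=\frac12(b+a,b-a)$, where

$$b=\frac1\rho\sum_ta_{t-1}(a_t-a_{t-1})=\frac{a^2-Q}{2\rho}.$$

Since $|a|\le\rho/2+2\le\rho$, we get $2R_T=b-|a|\le-|a|/2-Q/(2\rho)$. Either $|a|\ge\rho/2$, or all rounds were active and $Q\ge V_T/2$. Because $V_T\le T$, both cases give the claim.

(d) Take $w_t$ to be a unit vector orthogonal to $U_{t-1}$. Then $\|U_T\|^2=\sum_tg_t^2\ge V_T/2$, and Lemma 3 applies. $\square$

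**Remark 1.** *Up to constants, (b) and (d) need only that the origin is interior to the convex hull of the $q_i$. They therefore hold on an open set of linear games.*

Against a deterministic learner in $\mathcal S_1$, the adversary can keep the scalar $U_t$ small. Doing so makes its moves predictable, and a second decision variable can exploit this.

**Proposition 2.** *In some game with three objectives, for all large $T$, a deterministic learner has $R_T\le-T^{1/3}/C$ on every balanced sequence.*

*Proof.* Add $(z-\xi)^2$ to every objective of $\mathcal S_1$, where $z\in[-2,2]$ is a new variable. This adds $\sum_t(z_t-\xi_t)^2-V_T$ to the regret. Use $w_t=1$ while $|U_{t-1}|<T^{1/3}$, and $w_t=0$ afterwards. With $\kappa=T^{-2/3}/4$, play $z_1=0$ and
$$z_t=\bar\xi_{t-1}-\kappa\tfrac{t-1}ts_tw_tU_{t-1}.$$
By (3),

$$(z_t-\xi_t)^2\le(\xi_t-\bar\xi_{t-1})^2+2\kappa U_{t-1}(U_t-U_{t-1})+\kappa^2T^{2/3}.$$

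Also $\sum_{t\ge2}(\xi_t-\bar\xi_{t-1})^2\le V_T+4\log T$. With $Q$ the sum of $g_t^2$ over the active rounds, summing gives

$$R_T\le-\frac{|U_T|}{2\sqrt2}-\kappa Q+\frac{T^{1/3}}{16}+C\log T .$$

Either $|U_T|\ge T^{1/3}$, or $\kappa Q\ge\kappa V_T/2\ge T^{1/3}/9$. Both cases give the claim. $\square$

## 6 FEWER OBJECTIVES DO NOT SUFFICE

### 6.1 IMPOSSIBILITY RESULTS

**Theorem 3.** *Let $p=2$ and $T\ge2$. For every game and every randomized learner, some balanced sequence has $\mathbb E R_T\ge-CT^{0.49}$.*

**Theorem 4.** *Let $p=3$ and $T\ge2$. For every game and every deterministic learner, some balanced sequence has $R_T\ge-CT^{0.49}$.*

**Theorem 5.** *No game with $p=4$ has the anytime property.*

By (2), the only weights that matter are those for which the learner's past decisions are nearly optimal. If there are many such weights, the mean losses $F_\theta(y_t)$ have little room to vary. We show that, at a suitable frequency $\theta$, the same is then true of the weighted fluctuations $\lambda\cdot B(x_t)$. The learner must therefore trade the dimension of its set of weights against the dimension in which it can steer $Z_t$.

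We prove this geometric fact next. The adversaries that exploit it are given in Appendix A.

### 6.2 GEOMETRY AT A TYPICAL FREQUENCY

Let $2\le p\le4$ and $\varepsilon,\sigma\in(0,1)$.

**Definition 3.** *A set $W\subseteq\Lambda$ is $\sigma$-wide if it contains a Euclidean ball of dimension $p-2$ and radius $\sigma$. For $p=2$ this means that $W$ is non-empty. A frequency $\theta$ is $(\varepsilon,\sigma)$-exceptional if there are $y,z\in\mathcal Y$ and a $\sigma$-wide set $W$ such that, for all $\lambda\in W$,*

$$\gamma(y;\lambda,\theta)\le\varepsilon,\quad\gamma(z;\lambda,\theta)\le\varepsilon,\quad\|F_\theta(y)-F_\theta(z)\|\le\varepsilon,\quad\lambda\cdot(B_y-B_z)\ge\sigma.\tag{4}$$

**Lemma 4.** *The $(\varepsilon,\sigma)$-exceptional frequencies have outer measure at most $C\sqrt\varepsilon\,\sigma^{-7}$.*

*Proof.* Call a tuple $(\theta,\lambda,y,z)$ satisfying (4) a *witness*. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Label each witness by three grid cells:

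- the cell containing $\lambda$, of $\ell_1$-diameter at most $\sigma/8$;
- the cell containing $\lambda\cdot B_y$, of length $\sigma/8$;
- the cell containing $r=P(\lambda-F_\theta(y))$, of diameter $\sqrt\varepsilon$.

There are at most $C\sigma^{-p}\varepsilon^{-(p-1)/2}$ labels.

Take witnesses $(\theta,\lambda,y,z)$ and $(\theta',\lambda',y',z')$ with the same label and $\theta\ge\theta'$. The gap conditions give
$$\lambda\cdot(F_\theta(y)-F_\theta(z'))\le\varepsilon,\qquad\lambda'\cdot(F_{\theta'}(z')-F_{\theta'}(y))\le\varepsilon.$$
Their sum is

$$(\lambda-\lambda')\cdot\big(F_\theta(y)-F_{\theta'}(z')\big)+(\theta-\theta')\big(\lambda'\cdot B_y-\lambda\cdot B_{z'}\big)\le2\varepsilon.\tag{5}$$

The first two cells and (4) show that the last bracket is at least $\sigma-3\sigma/8\ge\sigma/2$.

Replacing $z'$ by $y'$ changes the first term of (5) by at most $\varepsilon$. The new term is $a\cdot b$, where $a=\lambda-\lambda'$ and $b=P(F_\theta(y)-F_{\theta'}(y'))$. By the third cell,
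$$a\cdot b\ge-\|a-b\|^2/4=-\|r-r'\|^2/4\ge-\varepsilon/4 .$$
Thus $\theta-\theta'\le7\varepsilon/\sigma$. Each label therefore confines $\theta$ to an interval, and these intervals have total length at most $C\sigma^{-p-1}\varepsilon^{(3-p)/2}$.

Now let $\theta$ be exceptional. As $\lambda$ runs over the ball in $W$, the point $r$ runs over an isometric ball. Hence $\theta$ lies in the intervals of at least $(\sigma/\sqrt\varepsilon)^{p-2}/C$ labels. Dividing the total length by this multiplicity gives $C\sqrt\varepsilon\,\sigma^{1-2p}\le C\sqrt\varepsilon\,\sigma^{-7}$. $\square$

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for every game and every $\sigma$, some $\theta\in[-1/4,1/4]$ has the following property. Let $L$ be any $p\times p$ matrix with rows in $\Lambda$, let $W$ be the convex hull of its rows, and put*

$$\mathcal Y_L=\{y\in\mathcal Y:\ \gamma(y;\lambda,\theta)\le c_0\sigma^{15}\text{ for every row }\lambda\text{ of }L\}.$$

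*(i) If $W$ is $\sigma$-wide, or if $p=3$, then $\{LB_y:y\in\mathcal Y_L\}$ lies within $C\sigma$ of a line.*

*(ii) If $p=2$ and $\operatorname{diam}W\ge2\sigma$, then this set lies within $C\sigma$ of a point.*

*Proof.* Put $\eta=c_0\sigma^{15}$ and $\varepsilon=5\eta/\sigma$. For small $c_0$, Lemma 4 provides $\theta\in[-1/4,1/4]$ that is not $(\varepsilon,\sigma/4)$-exceptional. We may assume that $\mathcal Y_L$ is non-empty. By convexity, its points have gap at most $\eta$ on all of $W$.

We claim that, for $y,z\in\mathcal Y_L$ and $\sigma$-wide $W$,

$$\|F_\theta(y)-F_\theta(z)\|\le\varepsilon\quad\Longrightarrow\quad\|L(B_y-B_z)\|_\infty<\sigma/2.\tag{6}$$

Suppose not. Take a row $\lambda$ maximizing $|\lambda\cdot(B_y-B_z)|$, and swap $y$ and $z$ if needed to make this product positive. The set $\frac34\lambda+\frac14W$ is $(\sigma/4)$-wide, and the product is at least $\sigma/4$ throughout it. So $\theta$ is exceptional, a contradiction.

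Let $W$ contain a ball with center $\lambda_0$, radius $\sigma$ and direction space $E\subseteq\mathbf 1^\perp$. For $y,z\in\mathcal Y_L$, the vector $d=F_\theta(y)-F_\theta(z)$ satisfies $|\lambda\cdot d|\le\eta$ on $W$. Its projection onto $E$ therefore has norm at most $\eta/\sigma$. Since $\lambda_0$ is at distance at least $1/2$ from $E$, the projection of $d$ onto $\operatorname{span}(\lambda_0,E)$ has norm at most $5\eta/\sigma=\varepsilon$.

In case (ii) we can take $\dim E=1$. The span is then $\mathbb R^2$, and (6) gives the claim.

If $W$ is $\sigma$-wide, take $\dim E=p-2$. The span is a hyperplane, with unit normal $\nu$. Let $y_-$ and $y_+$ minimize and maximize $\nu\cdot F_\theta$ on the compact convex set $\mathcal Y_L$. Every $y\in\mathcal Y_L$ shares its value of $\nu\cdot F_\theta$ with some $z\in[y_-,y_+]$. By (6), $LB_y$ lies within $\sigma$ of the segment $[LB_{y_-},LB_{y_+}]$.

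Finally, if $p=3$ and $W$ is not $\sigma$-wide, then $\operatorname{diam}W<2\sigma$. Every $LB_y$ then lies within $C\sigma$ of the line $\mathbb R\mathbf 1$. $\square$

## 7 CONCLUSIONS

With several objectives, negative regret can be forced without any ability to predict the losses. It should therefore not be read, by itself, as evidence of such an ability. The full gain of order $\sqrt T$ first becomes available at two, three, four and five objectives for the four guarantees of Definition 2.

These thresholds are exact, but we have not determined the rates below them. In particular, the best exponent for a deterministic learner with three objectives lies between $1/3$ and $0.49$.

## A OMITTED PROOFS

### A.1 A TILTED URN

Since $|R_T|\le2T$, we may assume that $T$ exceeds a large absolute constant. Set

$$\sigma=T^{-1/40},\qquad T_0=\lceil\sigma T\rceil,\qquad\beta=(\sigma T)^{-1/2},\qquad\Gamma=c_0\sigma^{16}T=c_0T^{0.6},$$

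and take $\theta$ from Lemma 5. Note that $1/\beta=\beta\sigma T=T^{0.4875}$ and $\beta T=T^{0.5125}$.

The adversary draws the first $T_0$ signs independently with mean $\theta$. In each later round it chooses a *tilt* $m_t\in[-\beta,\beta]$, which may depend on the past and on $x_t$. It then draws $\xi_t$ with mean $\bar\xi_{t-1}+\frac t{t-1}m_t$, so that $g_t$ has conditional mean $m_t$. If $|\bar\xi_{t-1}|>1/2$, it uses $m_t=0$. With zero tilts this is Pólya's urn.

**Lemma 6.** *For any tilting rule, there is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.*

*(a) $\|Z_{T_0}\|\le C\beta^{-1}\log T$.*

*(b) $|\bar\xi_t-\theta|\le C\beta\log T$ for $T_0\le t\le T$.*

*(c) For all $\|\nu\|\le2$ and all intervals $I\subseteq(T_0,T]$,*
$$\Big|\sum_{t\in I}(g_t-m_t)\,\nu\cdot u_t\Big|\le\beta\sum_{t\in I}|\nu\cdot u_t|+C\beta^{-1}\log T.$$

*Proof.* For (a), apply Azuma's inequality to
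$$Z_{T_0}=\sum_{t\le T_0}(\xi_t-\theta)B(x_t)-(\bar\xi_{T_0}-\theta)\sum_{t\le T_0}B(x_t).$$

The same inequality gives (b) at time $T_0$. The later increments $g_t/(t-1)$ have total drift at most $\beta\log T$. Their squared ranges sum to at most $C/T_0$, so Azuma's inequality completes (b).

For (c), fix $\nu$ and put $v_t=\nu\cdot u_t$, so that $|v_t|\le8$. Conditionally, $g_t$ lies in an interval of length at most $2$. By Hoeffding's lemma, the running products of
$$\exp\big(\tfrac\beta8[\pm(g_t-m_t)v_t-\beta|v_t|]\big)$$
form supermartingales. Apply Markov's inequality, with a union bound over both signs, all intervals, and a $(1/T)$-net of vectors $\nu$. Passing from the net to all $\nu$ costs an additive constant. $\square$

On $\mathcal E$ the sequence is balanced, no tilt is suppressed, and

$$\|Z_T\|+2T|\bar\xi_T-\theta|\le T^{0.52}.\tag{7}$$

Define the *windows*

$$W_t=\Big\{\lambda\in\Lambda:\sum_{r\le t}\gamma(y_r;\lambda,\theta)\le\Gamma\Big\}.$$

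They are compact, convex and decreasing, and $W_t$ is known before $\xi_t$ is drawn. Write $\lambda^*=\lambda_T^*$. By (2) and (7), on $\mathcal E$,

$$R_T\ge\Gamma/4\qquad\text{or}\qquad\sum_{t\le T}\gamma(y_t;\lambda^*,\theta)\le\Gamma/2.\tag{8}$$

**Lemma 7.** *Let the rows of $L$ lie in $W_s$, where $s\le T$. In case (i) of Lemma 5, there is a line $\ell$ through the origin with*
$$\sum_{t\le s}\operatorname{dist}(Lu_t,\ell)\le C\sigma T\log T.$$
*In case (ii), the same bound holds with $\ell=\{0\}$.*

*Proof.* By Markov's inequality, $y_t\in\mathcal Y_L$ for all but $p\sigma T$ rounds $t\le s$. If $\mathcal Y_L$ is empty, the claim follows at once. Otherwise let $d_t\le C$ be the distance from $LB(x_t)$ to the line or point of Lemma 5. Then $\sum_{t\le s}d_t\le C\sigma T$.

Let $\ell$ be the parallel linear subspace. We have $\operatorname{dist}(Lu_t,\ell)\le d_t+\frac1{t-1}\sum_{r<t}d_r$. Summing over $t$ proves the claim. $\square$

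### A.2 PROOF OF THEOREM 3

Use zero tilts, so that the sequence is independent of the learner's randomness. Let $\tau$ be the first $t>T_0$ at which $W_t$ is empty or has diameter below $2\sigma$. Put $\tau=T+1$ if there is no such round. Let $\mu$ be the left endpoint of $W_\tau$, or a fixed weight if that endpoint is undefined. Both $\{\tau\le t\}$ and, on that event, $\mu$ are determined before $\xi_t$ is drawn. Hence

$$M=\sum_{t=\tau}^Tg_t\,\mu\cdot u_t$$

has mean zero.

We claim that $R_T\ge M-C\beta^{-1}\log T$ on $\mathcal E$. Lemma 6(c) gives $|M|\le\Gamma/4$, which settles the first case of (8). In the second case $\lambda^*\in W_T$, and (2) gives

$$R_T\ge\lambda^*\cdot Z_{T_0}+\sum_{T_0<t<\tau}g_t\,\lambda^*\cdot u_t+\sum_{t=\tau}^Tg_t(\lambda^*-\mu)\cdot u_t+M .$$

If the first sum is non-empty, apply case (ii) of Lemma 7 to the endpoints of $W_{\tau-1}$. This gives $\sum_{t<\tau}|\lambda^*\cdot u_t|\le C\sigma T\log T$. If the second sum is non-empty, then $\|\lambda^*-\mu\|\le2\sigma$. Lemma 6(a) and (c) now bound the first three terms by $C\beta^{-1}\log T$ in absolute value, proving the claim.

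Both $|R_T|$ and $|M|$ are at most $CT$, and $\Pr(\mathcal E)\ge1-1/T$. Therefore $\mathbb E[R_T\mid\xi\text{ balanced}]\ge-CT^{0.49}$. Some balanced sequence attains at least this value. $\square$

### A.3 PROOF OF THEOREM 4

The next lemma contains Theorem 4 and is also the first step toward Theorem 5.

**Lemma 8.** *Let $p\in\{3,4\}$ and let the learner be deterministic. There is a balanced sequence satisfying (7) for which at least one of the following holds:*

- *$R_T\ge-CT^{0.49}$;*
- *$p=4$, and $W_T$ is non-empty but not $3\sigma$-wide.*

*Proof.* **The adversary.** Let $D_t\le1$ be the largest value of $|\det L|$ over matrices with rows in $W_t$, with $D_t=0$ if $W_t$ is empty. Cut $(T_0,T]$ into epochs. A new epoch starts whenever $D_t$ falls below half its value at the start of the current epoch. Use zero tilts once $D_t=0$.

In an epoch $[t_1,t_2]$, let $L$ attain $D_{t_1}$, and set

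$$v_t=Lu_t,\qquad Y_t=\sum_{r=t_1}^tg_rv_r,\qquad m_t=-\beta\operatorname{sign}(Y_{t-1}\cdot v_t).$$

Fix an outcome in $\mathcal E$. We may assume the second case of (8). If $p=4$, we may also assume that $W_T$ is $3\sigma$-wide.

**The number of epochs.** By convexity of the gaps, $W_T$ contains $(1-\frac1T)\lambda^*+\frac1T\Lambda$. Hence $D_T\ge T^{-3}$, and there are at most $C\log T$ epochs.

**The steps of an epoch are almost collinear.** Let $L'$ attain $D_{t_2}$. By Cramer's rule, every point of $W_{t_2}$ has barycentric coordinates $\alpha\in[-1,1]^p$ with respect to the rows of $L'$. For $p=4$, the homothety $\alpha\mapsto(\mathbf 1-\alpha)/3$ maps $W_{t_2}$ into the convex hull of those rows, so that hull is $\sigma$-wide. Thus case (i) of Lemma 7 applies to $L'$ for both values of $p$.

Since $D_{t_1}\le2D_{t_2}$, Cramer's rule also gives $L=KL'$, where the entries of $K$ lie in $[-2,2]$. Consequently there is a unit vector $w$ with

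$$S:=\sum_{t=t_1}^{t_2}\|v_t^\perp\|\le C\sigma T\log T,$$

where $\perp$ denotes the component orthogonal to $w$.

**The walk stays small.** Put $H=2\beta S+C\beta^{-1}\log T$, with the constant from Lemma 6(c). Apply that lemma to $\nu=L^\top w'$ for unit vectors $w'\perp w$. It gives $\|Y_t^\perp\|\le H$ throughout the epoch.

Suppose that $w\cdot Y_{t_2}>H$. Let $r$ be the first round such that $w\cdot Y_t>H$ for all $t\in[r,t_2]$. Then $w\cdot Y_r\le H+C$. For $t\in(r,t_2]$, the products $Y_{t-1}\cdot v_t$ and $w\cdot v_t$ have the same sign whenever $|w\cdot v_t|>\|v_t^\perp\|$. In every such round $t\in(r,t_2]$, whether or not that condition holds, we therefore have

$$m_t\,w\cdot v_t\le-\beta|w\cdot v_t|+2\beta\|v_t^\perp\| .$$

Sum this over $(r,t_2]$ and use Lemma 6(c) with $\nu=L^\top w$. The result is $w\cdot Y_{t_2}\le2H+C$. The same argument applies to $-w$, so $\|Y_{t_2}\|\le C\beta^{-1}\log T$.

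**Summing over epochs.** Since $\lambda^*\in W_{t_1}$, it is a combination of the rows of $L$ with coefficients in $[-1,1]$. Each epoch therefore changes $\lambda^*\cdot Z_t$ by at most $C\beta^{-1}\log T$. With Lemma 6(a) and (2), we obtain

$$R_T\ge\lambda^*\cdot Z_T\ge-C\beta^{-1}\log^2T\ge-CT^{0.49}.\qquad\square$$

### A.4 PROOF OF THEOREM 5

Suppose that a deterministic learner has $R_t\le-c\sqrt t$ on all sufficiently long balanced sequences. Choose $\delta>0$ small in terms of $c$, and then choose $T$ large.

Start with the sequence of Lemma 8. The first alternative is excluded, so $W_T$ is non-empty and contains no disc of radius $3\sigma$. Let $\lambda,\lambda'$ realize its diameter. A triangle's inradius is at least a third of its height over the longest side. Hence $W_T$ lies within $9\sigma$ of the segment $[\lambda,\lambda']$.

We extend the sequence while protecting a weight that moves slowly from $\lambda$ to $\lambda'$. Put $J=\lceil\delta^{-2}\rceil$ and $n_{-1}=T$. For $0\le j\le J$, define

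$$n_j=4^j\lceil T^{1.1}\rceil,\qquad\mu_j=(1-j/J)\lambda+(j/J)\lambda',\qquad\beta_j=\frac2{\delta\sqrt{n_j}}.$$

**One stage.** In stage $j$, consisting of the rounds $(n_{j-1},n_j]$, use the tilt $m_t=\beta_j\operatorname{sign}(\mu_j\cdot u_t)$. Stop if $|\bar\xi_t|$ exceeds $1/2$. We claim that, with positive probability, the following hold throughout the stage:

$$\mu_j\cdot(Z_t-Z_{n_{j-1}})\ge-\delta\sqrt{n_j},\qquad\|Z_t-Z_{n_{j-1}}\|\le\frac{C\sqrt{n_j}}\delta,\qquad|\bar\xi_t-\bar\xi_{n_{j-1}}|\le\frac C{\sqrt T}.\tag{9}$$

Since $|\mu_j\cdot u_t|\le2$, Hoeffding's lemma shows that $\exp(-\beta_j\mu_j\cdot Z_t)$ is a supermartingale. The first bound therefore fails with probability at most $e^{-2}$.

The drifts in the other two bounds are at most $C\beta_jn_j$ and $\beta_j\log n_j\le T^{-1/2}$. Their martingale parts have variances at most $Cn_j$ and $C/T$. By Doob's inequality, each fails with probability at most $1/4$. This proves the claim.

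Fix such a continuation in each stage in turn. By (7) and (9), $|\bar\xi_t-\theta|\le CT^{-0.48}$ throughout. So the process never stops, and every prefix of length at least $T$ is balanced.

**The protected weight.** By (7), $\|Z_T\|\le\delta\sqrt{n_0}$. Summing (9) geometrically gives $\|Z_t\|\le C\sqrt{n_j}/\delta$ in stage $j$. Changing from $\mu_{j-1}$ to $\mu_j$ costs at most $2\|Z_{n_{j-1}}\|/J\le C\delta\sqrt{n_j}$. A second geometric sum gives

$$\mu_j\cdot Z_t\ge-C\delta\sqrt t\qquad\text{for all }t\ge n_0\text{ in stage }j.\tag{10}$$

**The contradiction.** Let $n_0\le t\le n_J$. Since $R_t<0$, inequality (2) with $s=T$ gives

$$\sum_{r\le T}\gamma(y_r;\lambda_t^*,\theta)\le\|Z_t\|+2T|\bar\xi_t-\theta|=O_\delta(T^{0.55})\le\Gamma .$$

Thus $\lambda_t^*\in W_T$, and $R_t\ge\min(\lambda\cdot Z_t,\lambda'\cdot Z_t)-9\sigma\|Z_t\|$. For large $T$, the learner's guarantee therefore implies

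$$\min(\lambda\cdot Z_t,\ \lambda'\cdot Z_t)\le-\tfrac c2\sqrt t .\tag{11}$$

By (10) and (11), the quantity $(\lambda-\lambda')\cdot Z_t$ is positive at $t=n_0$ and negative at $t=n_J$. Its increments are at most $8$ in absolute value, so at some intermediate time it lies in $[-8,8]$. At that time, (10) shows that both $\lambda\cdot Z_t$ and $\lambda'\cdot Z_t$ are at least $-C\delta\sqrt t-8$. This contradicts (11) for small $\delta$ and large $T$. $\square$
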